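# Robust Offset-free Control for Known and Unknown Frequencies: Sharp Bounds on the Initialization Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** An offset-free controller cannot distinguish bounded noise from the signal it has to reject, so its tube must be designed for an enlarged noise set. In this work, we determine how small this enlargement can be and how much data is needed to reach it. We consider linear plants with measured state, noise in a symmetric box, and disturbances consisting of a constant and $m$ sinusoids. No deterministic controller achieves an enlargement factor below $2$. For known frequencies, the shortest initialization phase that gives the factor $2+\epsilon$ has worst-case length $(\Theta(1)/\epsilon)^{(m+1)/2}$. For unknown frequencies, the same factor is achievable and the length is $(\Theta(1)/\epsilon)^{m+1/2}$. Both statements hold for $0<\epsilon\le1$ with absolute constants. For plants without rank loss on the unit circle, we construct an offset-free tube controller with this factor, using a phase longer by $O(\log(2/\epsilon))$ times. It needs no knowledge of the frequencies, their separation, or the amplitudes.

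## I. Introduction

Tube-based Model Predictive Control (MPC) keeps a disturbed plant in a robust positively invariant (RPI) set around a nominal trajectory and tightens the constraints by this set [1]. To remove persistent offsets as well, the controller can be equipped with an internal model of the disturbance [2].

Brändle and Allgöwer [3] recently combined both ideas in robust Internal Model MPC (IMMPC). Their disturbance is the sum of noise in a set $\mathbb W$ and the output of a known signal generator of order $n_p$. After an initialization phase of $n_p$ steps, they guarantee constraint satisfaction with an RPI set for an enlarged noise set $\mathbb V_1\oplus\mathbb W$. For constant disturbances, this set can be taken as $2\mathbb W$. For sinusoids, however, it grows without bound as a frequency tends to zero. It is therefore natural to ask how much of the enlargement is necessary, and whether the generator must be known.

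Unknown frequencies are usually handled by adaptive regulation, see, e.g., [4], which identifies the generator under persistent excitation. Li and Weiss [5] recently obtained asymptotic mean-square guarantees for Gaussian noise without lower bounds on amplitudes or frequency separation. A tube instead requires a worst-case bound from a known time on.

Such a bound is an extrapolation inequality for exponential sums. Inequalities that are uniform in the frequencies go back to Turán [6], and sharp $L^2$ versions were given by Erdélyi [7] and Zhang [8]. Their prefactors grow with the number of terms. Dirichlet's approximation theorem gives a prefactor close to one, but with an error proportional to the sum of the amplitudes. The data do not bound this sum when frequencies cluster.

In this work, we prove an extrapolation inequality with prefactor $1+\epsilon$ that is uniform in the frequencies. We also show that its window length is optimal up to the absolute constant in the base. To the best of our knowledge, neither the inequality nor its exponent $(m+1)/2$ was known. For a constant plus $m$ sinusoids and noise in a symmetric box, the result shows how far [3] can be improved. The enlargement factor can be reduced to $2+\epsilon$ even without knowing the frequencies, and it cannot be reduced below $2$. For small $\epsilon$, the worst-case price is an initialization phase that is exponential in $m$.

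*Notation.* For a sequence $g$, we write $\|g\|_L=\max_{1\le t\le L}|g(t)|$ with integer $t$. The distance from $\alpha$ to $2\pi\mathbb Z$ is $\langle\alpha\rangle$. The forward shift is $z$, the Minkowski sum is $\oplus$, and $\mathrm e$ and $\mathrm i$ are Euler's number and the imaginary unit.

## II. Setup

We consider the plant of [3], with the process disturbance indexed by the time at which it reaches the state:

$$
\begin{aligned}
x(t)&=Ax(t-1)+Bu(t-1)+d_x(t),\\
e(t)&=Cx(t)+d_e(t),\qquad t\ge1 .
\end{aligned}\tag{1}
$$

The matrices are known and $x$ and $e$ are measured, so $d=(d_x,d_e)$ is known up to the current time. A controller is any deterministic causal law. It may be nonlinear and time-varying and may have unlimited memory.

We split $d=v+w$. The noise satisfies $w(t)\in\mathbb W=\mathbb W_x\times\mathbb W_e$, a compact box centered at the origin with nonempty interior. For $\omega\in\mathbb R^m$ with $m\ge1$, let $\mathcal E(\omega)$ be the space of real sequences

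$$
g(t)=c_0+\sum_{j=1}^m c_j\cos(\omega_jt+\phi_j),\tag{2}
$$

and let $\mathcal E_m=\bigcup_\omega\mathcal E(\omega)$. A disturbance is admissible if each component of $v$ lies in a given class $\mathcal V$. We take $\mathcal V=\mathcal E(\omega)$ for known frequencies and $\mathcal V=\mathcal E_m$ for unknown frequencies. For distinct $\omega_j\in(0,\pi)$, the first case is the setting of [3] with the generator

$$
p(z)=(1-z^{-1})\prod_{j=1}^m\big(1-2\cos(\omega_j)z^{-1}+z^{-2}\big).
$$

Generators with decaying modes are not considered. Both classes are invariant under scaling, time shifts, and time reversal. The set of differences $\mathcal V-\mathcal V$ equals $\mathcal E(\omega)$ and $\mathcal E_{2m}$, respectively.

**Definition 1.** The *enlargement factor* $\kappa_L(\mathcal V)$ is the infimum of all $\kappa$ for which some map $F:\mathbb R^L\to\mathbb R$ satisfies

$$
|d(L+1)-F(d(L),\dots,d(1))|\le\kappa
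$$

for all scalar $d=v+w$ with $v\in\mathcal V$ and $|w(t)|\le1$.

We denote by $L_{\rm kn}(m,\epsilon)$ the least $L\ge1$ with $\kappa_L(\mathcal E(\omega))\le2+\epsilon$ for all $\omega\in\mathbb R^m$. Here $F$ may depend on $\omega$. Similarly, $L_{\rm un}(m,\epsilon)$ is the least $L\ge1$ with $\kappa_L(\mathcal E_m)\le2+\epsilon$. Our goal is to determine these two lengths.

## III. Tube and Initialization Phase

Section III-A relates the enlargement factor to tubes and to extrapolation. Section III-B provides auxiliary bounds. Section III-C contains the main result, and Section III-D constructs the controller.

### A. Predictor

For a class $\mathcal E$ of sequences, let

$$
\rho_L(\mathcal E)=\sup\{|g(0)| : g\in\mathcal E,\ \|g\|_L\le1\}.
$$

The first lemma is a standard optimal recovery argument based on McShane's extension [9]. Passing to differences, which doubles the number of unknown frequencies, is also standard, see, e.g., [8].

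**Lemma 1.** *Let $\rho=\rho_L(\mathcal V-\mathcal V)$. Then $\kappa_L(\mathcal V)=1+\rho\ge2$. If $\rho<\infty$, then*

$$
F(y)=\inf_{g\in\mathcal V}\Big\{g(0)+\rho\max_{1\le i\le L}|y_i-g(i)|\Big\}\tag{3}
$$

*is $\rho$-Lipschitz in the maximum norm, and every scalar $d=v+w$ with $v\in\mathcal V$ satisfies*

$$
|F(d(t-1),\dots,d(t-L))-v(t)|\le\rho\max_{1\le i\le L}|w(t-i)|.\tag{4}
$$

*Proof.* Constant sequences show $\rho\ge1$. If $\rho<\infty$, scaling gives $|g(0)-\tilde g(0)|\le\rho\|g-\tilde g\|_L$ for $g,\tilde g\in\mathcal V$. Hence $F$ is finite and $\rho$-Lipschitz, and $F(g(1),\dots,g(L))=g(0)$ for $g\in\mathcal V$. Taking $g(i)=v(t-i)$ yields (4) and $\kappa_L\le1+\rho$.

Conversely, let $0<\rho'<\rho$. By time reversal, there are $v^\pm\in\mathcal V$ such that $g=(v^+-v^-)/2$ satisfies $\|g\|_L\le1$ and $g(L+1)=\rho'$. Set $w^\pm(t)=\mp g(t)$ for $1\le t\le L$ and $w^\pm(L+1)=\pm1$. The sequences $d^\pm=v^\pm+w^\pm$ agree up to time $L$ and differ by $2(1+\rho')$ at time $L+1$. Every prediction misses one of them by at least $1+\rho'$. ∎

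For the scalar plant $x(t)=ax(t-1)+u(t-1)+d(t)$ with $|w|\le1$, it follows that $\kappa_L$ is exactly the smallest bound on $|x(t)|$ that a controller can guarantee for all $t>L$. For general plants, it bounds every tube from below.

**Lemma 2.** *Consider any plant (1), any controller, and any nominal state $x_{\rm n}(t)$ that is computed at time $t-1$.*

*i) If a compact convex set $\mathbb S=-\mathbb S$ contains $x(L+1)-x_{\rm n}(L+1)$ for all admissible disturbances, then $\kappa_L(\mathcal V)\mathbb W_x\subseteq\mathbb S$.*

*ii) Let $\mathcal V=\mathcal E_m$, and let $\bar w_i$ be the half-width of $\mathbb W_x$ in coordinate $i$. Some admissible disturbance gives $\limsup_{t\to\infty}|x_i(t)-x_{{\rm n},i}(t)|\ge2\bar w_i$.*

*Proof.* By (1), $x(t)-x_{\rm n}(t)$ equals $d_x(t)$ minus a quantity known at time $t-1$, which we call the prediction.

i) For $\bar w\in\mathbb W_x$, apply $d_x=d^\pm\bar w$ and $d_e=0$, with $d^\pm$ from the previous proof. Both errors lie in $\mathbb S$, and so does half their difference, $(1+\rho')\bar w$. Now let $\rho'\to\rho$.

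ii) We disturb only coordinate $i$ and normalize $\bar w_i=1$. Start with $T_0=0$. Suppose that $d(1),\dots,d(T_k)$ and a frequency $\nu_k$ satisfy $|d(t)-\sin\nu_kt|<1$ for $1\le t\le T_k$. These inequalities persist for all frequencies in an open interval around $\nu_k$. Choose $\nu\in2\pi\mathbb Q$ and an integer $T>T_k$ with $\nu T\in2\pi\mathbb Z$ such that both $\nu^\pm=\nu\pm\pi/(2T)$ lie in this interval.

For $T_k<t<T$, let $d(t)$ be the mean of $\sin\nu^+t$ and $\sin\nu^-t$. It differs from each by at most $\sin(\pi t/(2T))<1$. Set $d(T)=\pm(2-2^{-k})$, with sign opposite to that of the prediction. Since $\sin\nu^\pm T=\pm1$, the induction continues with $T_{k+1}=T$ and $\nu_{k+1}=\nu^\pm$. The error at time $T$ is at least $2-2^{-k}$. Any limit point $\nu_\infty$ of the $\nu_k$ modulo $2\pi$ satisfies $|d(t)-\sin\nu_\infty t|\le1$ for all $t\ge1$, so $d$ is admissible. ∎

For known frequencies, one can take $v^-=-v^+$ in i), so that all earlier disturbance data vanish. The bound therefore also applies to MPC schemes whose guarantees are conditional on initial feasibility, provided that they are feasible for zero data. Part ii) shows that, with even one unknown frequency, learning never removes the factor $2$.

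### B. Extrapolation Bounds

In this section, we bound exponential sums without reference to their coefficients. Part i) of the next lemma is a form of Turán's lemma [6]. Part ii) uses the dilated Blaschke product known from Schäffer's problem, see [10], and has a continuous-time analogue in [7]. Part iii) is the classical power trick.

**Lemma 3.** *Let $g(t)=\sum_{j=1}^nb_j\zeta_j^t$ with $b_j\in\mathbb C$, $|\zeta_j|=1$, and $n\ge3$. Then the following holds:*

*i) $|g(t)|\le(33t/N)^n\|g\|_N$ for all integers $t\ge N\ge n$.*

*ii) $|g(0)|\le \mathrm e\sqrt n\,\|g\|_{7n^2}$.*

*iii) $|g(0)|\le3\|g\|_{7\cdot16^n}$.*

*Proof.* i) We have $\sum_{k\ge0}g(k+1)\zeta^k=Q(\zeta)/P(\zeta)$ with $P=\prod_j(1-\zeta_j\zeta)$ and $\deg Q<n$. Each coefficient of $Q$ has modulus at most $2^n\|g\|_n$, and the $k$th coefficient of $1/P$ has modulus at most $\binom{k+n-1}{n-1}$. Thus

$$
|g(k+1)|\le n2^n\tbinom{k+n}{n}\|g\|_n\le\big(4\mathrm e(1+k/n)\big)^n\|g\|_n .
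$$

Let $s=\lfloor N/n\rfloor\ge N/(2n)$ and write $t=r+ks$ with $1\le r\le s$. Apply the last bound to $i\mapsto g(r+(i-1)s)$, and use $1+k/n\le3t/N$ and $12\mathrm e<33$.

ii) Let $N=7n^2$ and $\|g\|_N\le1$. Since $\ln(33y)\le3.5y$ for $y\ge1$, part i) gives $|g(t)|^2\le\mathrm e^{t/n}$ for all $t\ge1$. With $r=\mathrm e^{-1/n}$, expand

$$
\prod_{j=1}^n\frac{r-\bar\zeta_j\zeta}{1-r\bar\zeta_j\zeta}=\sum_{t\ge0}\beta_t\zeta^t .
$$

This function has modulus one on the unit circle, so $\sum_t|\beta_t|^2=1$. It vanishes at every $r\zeta_j$, so $\sum_{t\ge0}\beta_tr^tg(t)=0$. As $\beta_0=1/\mathrm e$, the Cauchy–Schwarz inequality yields

$$
|g(0)|^2\le\mathrm e^2\sum_{t\ge1}\mathrm e^{-2t/n}\mathrm e^{t/n}\le\mathrm e^2n .
$$

iii) The power $g^n$ is a sum of the same type with at most $\binom{2n-1}{n}\le4^n$ terms. Part ii) gives $|g(0)|^n\le\mathrm e\,2^n\|g\|_{7\cdot16^n}^n$, and $2\mathrm e^{1/n}<3$. ∎

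Next, we bound derivatives at the edge of the window. We use Bernstein's inequality [11]: an entire function $\Psi$ of exponential type at most $\sigma$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|\Psi'|\le\sigma\sup_{\mathbb R}|\Psi|$.

**Lemma 4.** *Let $n\ge3$ and $J\ge13$ be integers, $\delta=2\pi/J$, and $D=49n16^n$. If $f(s)=\sum_{j=1}^nb_j\mathrm e^{\mathrm i\theta_js}$ with $\theta_j\in[-\delta,\delta]$ satisfies $\|f\|_{DJ}\le1$, then*

$$
|f'(0)|\le12\delta,\qquad |f(0)|\le1+|f'(0)|+12\delta^2.\tag{5}
$$

*Proof.* Let $N=6nJ$, so that $7\cdot16^n(N+1)\le DJ$. For integers $0\le t\le N$, apply Lemma 3 iii) to $k\mapsto f(k(N+1)-t)$. This shows $|f|\le3$ on the integers of $[-N,N]$. Lemma 3 i), applied in both time directions, then gives $|f(k)|\le3(33|k|/N)^n$ for integers $|k|\ge N$. Define

$$
\Psi(s)=f(s)\left(\frac{\sin(\delta s/n)}{\delta s/n}\right)^n .
$$

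Since $\delta N=12\pi n\ge33n$, we have $|\Psi|\le3$ on $\mathbb Z$. Moreover, $\Psi$ is bounded on $\mathbb R$ and has type at most $2\delta$. Every real number is within $1/2$ of an integer, so Bernstein's inequality gives $\sup|\Psi|\le3+\delta\sup|\Psi|$. As $\delta\le1/2$, we obtain $|\Psi|\le6$, $|\Psi'|\le12\delta$, and $|\Psi''|\le24\delta^2$ on $\mathbb R$. Finally, $\Psi(0)=f(0)$, $\Psi'(0)=f'(0)$, and $|\Psi(1)|\le1$, so Taylor's formula yields (5). ∎

### C. Initialization Phase

We can now state the main result.

**Theorem 5.** *Let $m\ge1$, $0<\epsilon\le1$, and $\Gamma=4\cdot10^9$. Then the following holds:*

*i) There is an integer $L\le(\Gamma/\epsilon)^{(m+1)/2}$ such that*

$$
|g(0)|\le(1+\epsilon)\|g\|_L\quad\text{for all }g\in\mathcal E_m.\tag{6}
$$

*ii) If $1\le L\le(5\epsilon)^{-(m+1)/2}$, then (6) is false.*

*iii) The shortest initialization phases satisfy*

$$
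\begin{aligned}
(5\epsilon)^{-(m+1)/2}&<L_{\rm kn}(m,\epsilon)\le(\Gamma/\epsilon)^{(m+1)/2},\\
(5\epsilon)^{-(m+1/2)}&<L_{\rm un}(m,\epsilon)\le(\Gamma/\epsilon)^{m+1/2}.
\end{aligned}
$$

For i), we look for a time at which all phases return to within $O(\sqrt\epsilon)$ and the first-order change of $g$ is only $O(\epsilon)$. To control the second-order term, we distinguish two cases. If the frequencies have no short resonance, the amplitudes are bounded. If they have one, the phases stay in a thin subset of the torus. They then return sooner, and the time saved pays for the longer window of Lemma 4.

*Proof.* i) Write $g$ as in (2), with $c_1,\dots,c_m\ge0$ after adjusting the phases. Set

$$
n=2m+1,\qquad J=\lceil24/\sqrt\epsilon\,\rceil,\qquad T=(4m+4)J^m,\qquad L=DJT,
$$

with $\delta$ and $D$ from Lemma 4. Since $49(2m+1)(4m+4)/16\le9^{m+1}$ and $J\le25/\sqrt\epsilon$, we have $L\le(2304J)^{m+1}\le(\Gamma/\epsilon)^{(m+1)/2}$. By scaling, it suffices to show $|g(0)|\le1+\epsilon$ when $\|g\|_L\le1$.

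Let $y(t)\in[0,2\pi)^m$ be $t\omega$ modulo $2\pi$, and partition $[0,2\pi)^m$ into $J^m$ half-open cubes of side $\delta$. For times $t<t'$ with $y(t)$ and $y(t')$ in the same cube, put $\theta=y(t')-y(t)$ and

$$
f_{t,t'}(s)=c_0+\sum_{j=1}^mc_j\cos(\theta_js+\phi_j).
$$

Then $|\theta_j|\le\delta$, and $f_{t,t'}(k)=g(k(t'-t))$ for all integers $k$. We claim that there are $J+1$ times in one cube such that $f_{t,t'}$ satisfies (5) for every pair of them.

*Case 1: $\langle k^\top\omega\rangle>\delta/T$ for all nonzero $k\in\{-2,\dots,2\}^m$.* Let $\operatorname{av}$ denote the average over $t=1,\dots,L$. For these $k$, summing the geometric series gives

$$
|\operatorname{av}\mathrm e^{\mathrm itk^\top\omega}|\le\frac{\pi T}{L\delta}=\frac1{2D}\le\frac{2^{-m}}{10}.
$$

Let $\Sigma=|c_0|+\sum_{j\ge1}c_j$. Following Sidon's argument for lacunary series, we test $g$ against the Riesz product $R(t)=\prod_j(1+\cos(\omega_jt+\phi_j))\ge0$. Expand $g$, $R$, and $gR$ in the exponentials $\mathrm e^{\mathrm itk^\top\omega}$. Their constant terms are $c_0$, $1$, and $c_0+\frac12\sum_{j\ge1}c_j$. The moduli of their coefficients sum to at most $\Sigma$, $2^m$, and $2^m\Sigma$. Hence $|\operatorname{av}g|\le1$ and $\operatorname{av}(gR)\le\operatorname{av}R$ imply

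$$
|c_0|\le1+\frac\Sigma{20},\qquad c_0+\frac12\sum_{j\ge1}c_j\le1.1+\frac\Sigma{10}.
$$

Therefore $\Sigma\le2.2+3|c_0|+0.2\Sigma\le5.2+0.35\Sigma$, that is, $\Sigma\le8$.

Among the times $0,\dots,J^{m+1}$, some $J+1$ share a cube. Every pair of them satisfies $|f_{t,t'}'|\le8\delta$, $|f_{t,t'}''|\le8\delta^2$, and $|f_{t,t'}(1)|=|g(t'-t)|\le1$. This gives (5).

*Case 2: $\langle k^\top\omega\rangle\le\delta/T$ for some nonzero $k\in\{-2,\dots,2\}^m$.* After renumbering, $k_m\ne0$. For $0\le t\le T$, we have $\langle k^\top y(t)\rangle\le\delta$. Fix the partition intervals that contain $y_1(t),\dots,y_{m-1}(t)$. Then $k_my_m(t)$ lies within $\delta+(m-1)\delta=m\delta$ of a fixed point modulo $2\pi$. Thus $y_m(t)$ lies in at most two arcs of length at most $2m\delta$, which together meet at most $4m+4$ partition intervals.

The $T+1$ points $y(0),\dots,y(T)$ therefore occupy at most $(4m+4)J^{m-1}=T/J$ cubes, and some $J+1$ of them share a cube. For every pair, $DJ(t'-t)\le L$, so $\|f_{t,t'}\|_{DJ}\le1$. Lemma 4 gives (5), which proves the claim.

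Now let $\ell(t)=-\sum_{j\ge1}c_j\sin(\phi_j)\,y_j(t)$, so that $f_{t,t'}'(0)=\ell(t')-\ell(t)$. By the first inequality in (5), the values of $\ell$ at the $J+1$ times lie in an interval of length $12\delta$. Two of them differ by at most $12\delta/J$. For this pair, the second inequality in (5) yields

$$
|g(0)|=|f_{t,t'}(0)|\le1+\frac{12\delta}J+12\delta^2\le1+\frac{550}{J^2}\le1+\epsilon .
$$

ii) The assumption implies $\epsilon\le1/5$. It suffices to find $g\in\mathcal E_m$ with $g(0)=1$ and $\|g\|_L\le1-\epsilon$. We spend one frequency on the slow signal $\sigma(t)=1-\sin(\pi t/(2L))$, which satisfies $0\le\sigma(t)\le1-t/L$ on $[0,L]$. For $m=1$, we have $1/L\ge5\epsilon$ and take $g=\sigma$.

For $r=m-1\ge1$, we draw the other frequencies at random, as Erdős and Rényi did for power sums [12]. Let $\omega_1,\dots,\omega_r$ be independent and uniform on $(0,\pi)$, and set

$$
g(t)=\frac12\sigma(t)+\frac1{2r}\sum_{j=1}^r\cos\omega_jt .
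$$

Then $g(0)=1$ and $g\ge-1/2$ on $[0,L]$. The slow signal ensures $g(t)\le1-\epsilon$ for $2\epsilon L\le t\le L$. For an integer $1\le t<2\epsilon L$, the event $g(t)>1-\epsilon$ requires $\sum_j(1-\cos\omega_jt)<2\epsilon r$.

Each $\cos\omega_jt$ has the same distribution as $\cos\omega_j$. Since $1-\cos\alpha\ge2\alpha^2/\pi^2$ on $[0,\pi]$, a Gaussian integral gives

$$
\mathbb E\exp\Big(-\frac{1-\cos\omega_jt}{4\epsilon}\Big)\le\sqrt{\frac{\pi\epsilon}2}.
$$

By Markov's inequality, the event has probability at most $(\mathrm e\pi\epsilon/2)^{r/2}\le(5\epsilon)^{r/2}$. The sum over these $t$ is at most $2\epsilon L(5\epsilon)^{r/2}\le2/5$. Hence suitable frequencies exist.

iii) We have $\sup_\omega\rho_L(\mathcal E(\omega))=\rho_L(\mathcal E_m)$. By Lemma 1, $L_{\rm kn}(m,\epsilon)$ is therefore the least $L$ satisfying (6), and $L_{\rm un}(m,\epsilon)=L_{\rm kn}(2m,\epsilon)$. The bounds follow from i) and ii). ∎

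By Lemma 2, the lower bounds in Theorem 5 hold for every plant and every controller, whatever its prediction horizon, observer, or filter. We have not optimized $\Gamma$.

### D. Controller

In this section, we turn the predictor for unknown frequencies into a tube controller. We require the regulation problem to be solvable at every frequency, in the sense that

$$
M(z)=\begin{bmatrix}I-z^{-1}A&-z^{-1}B\\-C&0\end{bmatrix}\quad\text{has full row rank for }|z|=1.\tag{7}
$$

Non-minimum-phase plants are allowed. As in stable inversion [13], we use a noncausal right inverse. On the unit circle, $H=M^*(MM^*)^{-1}$ is a real rational function without poles. Hence $H(z)=\sum_{k\in\mathbb Z}H_kz^k$ with $\|H_k\|=O(\vartheta^{|k|})$ for some $\vartheta\in(0,1)$. The ideal trajectory $(x^\circ,u^\circ)=Hv$ solves (1) with $w=0$ and $e=0$.

**Theorem 6.** *Suppose that (7) holds, $A_K=A+BK$ is Schur, and $\mathbb S\ni0$ is compact with $A_K\mathbb S\oplus\mathbb W_x\subseteq\mathbb S$. There is a constant $c$, depending only on $A$, $B$, $C$, and $\mathbb W$, with the following property. Let $\mathcal V=\mathcal E_m$, $0<\epsilon\le1$, and $L=L_{\rm un}(m,\epsilon/2)$. There are an integer $h\le c\ln(2/\epsilon)$ and a time-invariant Lipschitz map from the $h(L+1)$ values of $d$ preceding time $t$ to a pair $(x_{\rm n}(t),u_{\rm n}(t))$, such that the input*

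$$
u(t)=u_{\rm n}(t)+K\hat x(t),\qquad\hat x=x-x_{\rm n},\qquad t\ge t_0=h(L+1)+1,
$$

*achieves the following for all admissible disturbances:*

*i) For $t>t_0$, we have $\hat x(t)-A_K^{t-t_0}\hat x(t_0)\in(2+\epsilon)\mathbb S$ and $e(t)-C\hat x(t)\in(2+\epsilon)\mathbb W_e$.*

*ii) For $t\ge t_0$, the distance from $(x_{\rm n}(t),u_{\rm n}(t))$ to $(x^\circ(t),u^\circ(t))$ is at most $c$.*

*iii) If $w(t)\to0$, then $e(t)\to0$.*

*Proof.* We measure disturbances in the norm with unit ball $\mathbb W$ and apply $F$ from (3) componentwise. Its Lipschitz constant is $\rho\le1+\epsilon/2\le2$. The class $\mathcal E_m$ is invariant under the substitutions $t\mapsto s\pm ht$, so (4) also holds for samples spaced $h$ steps apart, in either time direction. For $s>hL$, define

$$
\tilde v(s)=F(d(s-h),\dots,d(s-Lh)).
$$

For the analysis only, set $\tilde v(s)=v(s)$ for $s\le hL$. Then $\tilde v(s)-v(s)\in\rho\mathbb W$ for all $s$.

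For $t\ge t_0$, let $I_t=[t-h(L+1),t-1]$. If $|k|<h$, then $\tilde v(t+k)$ depends only on the values of $d$ on $I_t$. For more distant times, we use a coarser estimate. Set $\bar v_t=d$ on $I_t$ and continue recursively by

$$
\bar v_t(s)=F(\bar v_t(s\mp h),\dots,\bar v_t(s\mp Lh)),
$$

with the upper sign to the right of $I_t$ and the lower sign to its left. By induction, $\bar v_t(t+k)$ is a $2^{1+|k|/h}$-Lipschitz function of the data on $I_t$, and it equals $v(t+k)$ if $w=0$ on $I_t$. Hence

$$
\|\bar v_t(t+k)-v(t+k)\|\le2^{1+|k|/h}\max_{s\in I_t}\|w(s)\|.\tag{8}
$$

Choose $h$ so large that $2^{1/h}\le\vartheta^{-1/2}$. Then

$$
(x_{\rm n}(t),u_{\rm n}(t))=\sum_{|k|<h}H_k\tilde v(t+k)+\sum_{|k|\ge h}H_k\bar v_t(t+k)
$$

converges and defines a Lipschitz map. It equals $(H\tilde v)(t)+r(t)$, where (8) gives $\|r(t)\|\le c'\vartheta^{h/2}$ with $c'$ depending only on the plant and $\mathbb W$. Together with $\|\tilde v-v\|\le2$, this proves ii).

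For $t>t_0$, the nominal disturbance is $v_{\rm n}=M(x_{\rm n},u_{\rm n})=\tilde v+Mr$. A suitable $h\le c\ln(2/\epsilon)$ ensures $(Mr)(t)\in(\epsilon/2)\mathbb W$. Thus

$$
\hat d=d-v_{\rm n}=w-(\tilde v-v)-Mr\in(2+\epsilon)\mathbb W .
$$

Inserting the input into (1) gives $\hat x(t)=A_K\hat x(t-1)+\hat d_x(t)$ and $e(t)=C\hat x(t)+\hat d_e(t)$. Invariance of $\mathbb S$ proves i).

If $w(t)\to0$, then $\tilde v(t)-v(t)\to0$ by (4), and $r(t)\to0$ by (8) and dominated convergence. Hence $\hat d$, $\hat x$, and $e$ tend to zero, which proves iii). ∎

Theorem 6 replaces the set $\mathbb V_1\oplus\mathbb W$ of [3] by $(2+\epsilon)\mathbb W$. State and input converge to a neighborhood of the ideal trajectory whose size is independent of $m$, the frequencies, and the amplitudes. Constraints that the ideal trajectory satisfies with a larger margin are thus met after the transient. Unlike the MPC in [3], this controller does not enforce constraints during the transient.

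Evaluating (3) for unknown frequencies is a nonconvex problem. If a factor close to $6$ is acceptable, a linear program suffices, following the filter-fitting idea of Juditsky and Nemirovski, see [14]. Let $L=L_{\rm kn}(m,\epsilon)$ and $\rho=1+\epsilon$, and consider scalar data with $|w|\le1$. At time $t>2L$, choose $q=1-\sum_{i=1}^La_iz^{-i}$ with $\|a\|_1\le\rho$ to minimize $\max_{1\le i\le L}|(qd)(t-i)|$, and predict $\sum_ia_id(t-i)$.

By (6) and the Hahn–Banach theorem, some feasible $q^*$, with coefficients $a_i^*$, annihilates $v$. Hence $|q^*d|\le1+\rho$, and the minimum is at most $1+\rho$. The prediction error therefore satisfies

$$
|(qd)(t)|=\Big|(qq^*d)(t)+\sum_ia_i^*(qd)(t-i)\Big|\le(1+\rho)^2+\rho(1+\rho)=(2+\epsilon)(3+2\epsilon).
$$

## IV. Example

Consider a constant plus one sinusoid with $\omega=2\pi/100$, so that $n_p=3$. The set $\mathbb V_1$ in [3] contains all later values of any generated signal whose three initial values lie in $\mathbb W$. The signal

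$$
g(t)=1-2\,\frac{1-\cos\omega t}{1-\cos\omega}
$$

has the values $-1,1,-1$ at $t=-1,0,1$, while $|g(50)|>2026$. Hence $\mathbb V_1\oplus\mathbb W\supseteq2027\,\mathbb W$.

In contrast, Lemma 1 and Lemma 3 ii) with $n=5$ give $\kappa_{175}(\mathcal E_1)\le1+\mathrm e\sqrt5<7.1$. This bound uses $175$ samples and holds for every frequency, without knowing it.

Coming close to the factor $2$ is much more expensive. For five sinusoids and the factor $2.02$, Theorem 5 shows that every controller needs more than $10^3$ initialization steps for some known frequencies. If the frequencies are unknown, it needs more than $3\cdot10^5$ steps.

## V. Conclusion

In this work, we determined how far the enlarged noise set of robust IMMPC can be reduced for a constant plus $m$ sinusoids and noise in a symmetric box. The limiting factor is $2$, whether or not the frequencies are known. Knowing them lowers the exponent of the worst-case initialization length from $m+1/2$ to $(m+1)/2$, and both exponents are sharp. Open questions are the treatment of generators with decaying modes and whether the logarithmic factor in Theorem 6 is necessary.

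## References

[1] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, 2005.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] F. Brändle and F. Allgöwer, "Robust IMMPC: An offset-free MPC for rejecting unknown disturbances," arXiv:2604.00564, 2026.

[4] M. Bin, L. Marconi, and A. R. Teel, "Adaptive output regulation for linear systems via discrete-time identifiers," *Automatica*, vol. 105, 2019.

[5] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768, 2026.

[6] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[7] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

[8] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501, 2026.

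[9] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[10] O. Szehr and R. Zarouf, "A constructive approach to Schäffer's conjecture," arXiv:1705.10704, 2017.

[11] R. P. Boas, *Entire Functions*. Academic Press, 1954, ch. 11.

[12] P. Erdős and A. Rényi, "A probabilistic approach to problems of Diophantine approximation," *Illinois J. Math.*, vol. 1, 1957.

[13] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[14] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, 2024.
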